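# Stable identifiability of Hermitian determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) on a finite set can have several Hermitian kernels. Under an irreducibility hypothesis and a rank hypothesis, these kernels are known to differ only by a diagonal unitary similarity and a transposition. In this paper, we make this identifiability theorem quantitative and we extend it to all Hermitian kernels. If the correlation functions of two DPPs differ by at most $\varepsilon$, then the kernel of the second lies within a constant times $\sqrt\varepsilon$ of some kernel of the first. We determine the growth of the constant and we characterize the kernels for which $\sqrt\varepsilon$ can be replaced by $\varepsilon$. Finally, we describe all the equivalence classes of determinantal pixel processes (DPixPs). As a consequence, a conjecture of Launay, Desolneux and Galerne fails on all but finitely many grids, which we list.

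**Keywords:** Determinantal point processes, principal minors, identifiability, stability, pixels, inference

## 1. Introduction

Determinantal point processes describe random subsets whose points repel each other, and they are parametrized by a single matrix. To learn this matrix from data, one has to know how much of it is determined by the distribution. As data give the distribution only approximately, one also has to know whether the answer is stable.

Let $\mathcal Y=\{1,\dots,N\}$. We write $M_{A\times B}$ for the submatrix of $M$ with rows in $A$ and columns in $B$, and $M_A=M_{A\times A}$. A Hermitian matrix $K$ is *admissible* if $0\preceq K\preceq I$. It then defines a random set $Y\sim\mathrm{DPP}(K)$ by
$$\mathbb P(S\subset Y)=\det K_S,\qquad S\subset\mathcal Y.$$
We denote by $[K]$ the set of admissible kernels that define the same DPP as $K$, and we put
$$\Delta(K,L)=\max_{S\subset\mathcal Y}|\det K_S-\det L_S|.$$
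By inclusion–exclusion, the total variation distance between the two DPPs lies between $\Delta$ and $3^N\Delta$. The matrix $K$ is *irreducible* if $K_{\alpha\times\alpha^c}\ne0$ for every proper nonempty $\alpha\subset\mathcal Y$. A *cut* of $K$ is a set $\alpha$ with $|\alpha|,|\alpha^c|\ge2$ and $\operatorname{rank}K_{\alpha\times\alpha^c}\le1$.

Launay, Desolneux and Galerne [11, Theorem 16], relying on Hartfiel and Loewy [10, 12], proved the following. If $K$ is irreducible and has no cut, then $\Delta(K,L)=0$ exactly when $L$ is similar to $K$ or to $K^T$ through a diagonal unitary matrix. The case $\Delta=0$ has since been settled for arbitrary matrices. Al Ahmadieh [1] showed that transposing one side of a cut preserves principal minors, and Chatterjee, Ghosh, Gurjar and Raj [6] proved that this operation accounts for all the remaining ambiguity between irreducible matrices. Aravind et al. [2] and Mantelos [13] gave conditions under which the question reduces to sets of four points, and Villacis [15] studied projections.

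These results all assume exact equality of minors. Rates for recovering a kernel were obtained for real symmetric matrices by Brunel, Moitra, Rigollet and Urschel [5, 14]. In that setting the ambiguity is a choice of signs and cuts play no role. Baraud [3] estimates the distribution and the principal minors of a DPP. We know of no quantitative identifiability theorem for complex Hermitian kernels.

Our main result, Theorem 7, is such a theorem. Let $\gamma(K)$ be the smallest non-zero number among the first and second singular values of the blocks $K_{\alpha\times\alpha^c}$, with $\gamma(K)=1$ if $K$ is diagonal. There is an absolute constant $\kappa$ such that, for **all** admissible $K$ and $L$,
$$\operatorname{dist}(L,[K])^2\le\big(2/\gamma(K)\big)^{\kappa N}\,\Delta(K,L).\tag{1}$$
Under the hypotheses of [11, Theorem 16], we obtain matching upper and lower bounds for $\Delta$, of which that theorem is the case $\Delta=0$. The square in (1) is necessary, and the constant is optimal up to the value of $\kappa$. For $0\prec K\prec I$, we find exactly when the square can be removed.

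Section 2 replaces a kernel by a resolvent whose off-diagonal minors are controlled. Section 3 proves the stability theorem and its sharpness, and derives estimation rates. Section 4 classifies equivalent stationary kernels on finite grids and settles the conjecture stated in [11, Section 4.1].

## 2. Off-diagonal minors of a kernel and of its resolvents

### 2.1 Notations and definitions

Norms and distances are taken in the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Conjugates and real parts are entrywise, so that $\overline K=K^T$. Let $\mathcal D_N$ be the group of diagonal unitary matrices, and put $K^D=D^*KD$ for $D\in\mathcal D_N$.

**Definition 1 (Quotients)** *An $m\times m$ Hermitian matrix $Q$ is a quotient of the Hermitian matrix $K$ if, for some partition $\alpha_1,\dots,\alpha_m$ of $\mathcal Y$,*
$$K=M+UQU^*,$$
*where $M$ is block diagonal for this partition and the $p$-th column of $U$ is non-zero and supported in $\alpha_p$. We say that $K$ has a real quotient if this holds with $m\ge3$ and $Q$ real.*

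The diagonal of $Q$ can always be moved into $M$. If $X$ is a diagonal matrix of indeterminates, then $\Theta=U^*(X+M)^{-1}U$ is diagonal and
$$\det(X+K)=\det(X+M)\det(I+\Theta Q).\tag{2}$$
Hence the principal minors of $K$ do not change when $Q$ is replaced by a matrix with the same principal minors. This is the mechanism behind the operation of [1].

### 2.2 A linking inequality

The next proposition is a quantitative form of the linking property that matroid intersection gives for ranks. We use an inequality of Gurvits [9]: if $P_1,\dots,P_d$ are positive semidefinite $d\times d$ matrices, the coefficient of $z_1\cdots z_d$ in $\det(\sum_jz_jP_j)$ is at least
$$\frac{d!}{d^d}\ \inf_{z_1,\dots,z_d>0}\frac{\det(\sum_jz_jP_j)}{z_1\cdots z_d}.\tag{3}$$

**Proposition 2 (Linking inequality)** *Let $\|K\|\le1$ and $0<\gamma\le1$. Let $A,B$ be disjoint sets of cardinality $r\ge1$, and $R=\mathcal Y\setminus(A\cup B)$. Suppose that $\sigma_r(K_{\alpha\times\alpha^c})\ge\gamma$ whenever $A\subset\alpha\subset A\cup R$. Then, for some $S\subset R$,*
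$$|\det K_{(A\cup S)\times(B\cup S)}|\ge(\gamma/5)^{N-r}.$$

**Proof** Put $d=N-r$. Let $v_j$, $j\in B\cup R$, be the columns of $K_{(A\cup R)\times(B\cup R)}$, and let $(e_j)$ be the standard basis of $\mathbb C^{A\cup R}$. Set $P_j=v_jv_j^*$ for $j\in B$ and $P_j=v_jv_j^*+e_je_j^*$ for $j\in R$. By the Cauchy–Binet formula, the coefficient of $\prod_jz_j$ in $\det(\sum_j z_jP_j)$ is
$$\sum_{S\subset R}|\det K_{(A\cup S)\times(B\cup S)}|^2.\tag{4}$$

Take a nonempty $J\subset B\cup R$, and put $J'=J\cap R$ and $\alpha=A\cup(R\setminus J')$. Then $\sum_{j\in J}P_j=FF^*$, where
$$F=\begin{pmatrix}K_{\alpha\times J}&0\\K_{J'\times J}&I\end{pmatrix}=\begin{pmatrix}K_{\alpha\times J}&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\K_{J'\times J}&I\end{pmatrix}.$$
The block $K_{\alpha\times J}$ is obtained from $K_{\alpha\times\alpha^c}$ by deleting $r-|J\cap B|$ columns. By interlacing, at least $|J\cap B|$ of its singular values are $\ge\gamma$. The inverse of the last factor has norm at most 2, so $\sigma_{|J|}(F)\ge\gamma/2$.

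Given positive numbers $z_j$, apply this to the set $J$ of indices of the $k$ largest ones. It shows that the $k$-th largest eigenvalue of $\sum_j z_jP_j$ is at least $\gamma^2/4$ times the $k$-th largest $z_j$. The infimum in (3) is therefore at least $(\gamma^2/4)^d$. As $d!/d^d\ge e^{-d}$ and (4) has at most $2^d$ terms, one term is at least $(\gamma^2/(8e))^d\ge(\gamma/5)^{2d}$. ■

### 2.3 Choice of a resolvent

Passing to $(X+K)^{-1}$ for a generic diagonal $X$ is a device from [10, 12]. Property (a) below is a quantitative version of the rank-one extension property of [2].

**Lemma 3** *Let $K$ be admissible and irreducible, and put $\eta=(\gamma(K)/5000)^N$. There is a diagonal matrix $X$ with diagonal entries in $[1,2]$ such that $G=(X+K)^{-1}$ has the following properties, where $L$ is any admissible kernel and $H=(X+L)^{-1}$.*

*(a) For $i\ne j$, $|G_{ij}|\ge\eta$. For disjoint pairs $A,B$, either $|\det G_{A\times B}|\ge\eta$, or some cut of $G$ contains $A$ and avoids $B$.*

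*(b) $\Delta(G,H)\le2\cdot3^N\Delta(K,L)$.*

*(c) If $G'$ is Hermitian and $\Delta(G,G')=0$, then $K'=(G')^{-1}-X$ belongs to $[K]$ and $\|K'-L\|\le9\|G'-H\|$.*

*(d) If $G$ has a real quotient, so does $K$.*

**Proof** (a) For any such $X$, we have $(X+K)_\alpha G_{\alpha\times\alpha^c}=-K_{\alpha\times\alpha^c}G_{\alpha^c}$, so $G$ and $K$ have the same cuts. Let $A,B$ be two distinct singletons, or two disjoint pairs not separated by a cut. Jacobi's formula gives
$$\det G_{A\times B}=\pm\frac{p_{A,B}(X)}{\det(X+K)},\qquad p_{A,B}(X)=\det(X+K)_{B^c\times A^c}.$$
The polynomial $p_{A,B}$ is affine in each variable, and its coefficients are the numbers $\pm\det K_{(A\cup S)\times(B\cup S)}$. By Proposition 2, one of them has modulus at least $(\gamma/5)^N$, where $\gamma=\gamma(K)$.

If $x$ is uniform on $[1,2]$ and $u,v\in\mathbb C$, then
$$\mathbb E|ux+v|^{-1/2}\le6\max(|u|,|v|)^{-1/2}.$$
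Indeed, $|ux+v|\ge|v|/2$ when $|v|\ge4|u|$, and otherwise the expectation is at most $2\sqrt2\,|u|^{-1/2}$. Take the diagonal entries of $X$ independent and uniform on $[1,2]$. Integrating one variable at a time gives $\mathbb E|p_{A,B}|^{-1/2}\le6^N(5/\gamma)^{N/2}$. Summing over at most $3^N$ choices of $(A,B)$, we find one $X$ for which all the $|p_{A,B}(X)|$ are at least $(\gamma/1620)^N$. Since $\det(X+K)\le3^N$, this proves (a).

(b) Expanding in the entries of $X$ gives $\Delta(X+K,X+L)\le3^N\Delta(K,L)$. Now use $\det G_S=\det(X+K)_{S^c}/\det(X+K)$, the same formula for $H$, and the bounds $\det(X+K)\ge1$ and $0\le\det H_S\le1$.

(c) The matrices $G$ and $G'$ have the same spectrum. Like that of $H$, it lies in $[1/3,1]$. The formulas used in (b) show that $\Delta(K,K')=0$. So $K'$ has the spectrum of $K$ and is admissible. Finally, $K'-L=(G')^{-1}(H-G')H^{-1}$.

(d) Write $G=M+UQU^*$ with $Q$ real and of zero diagonal. Then $M\succ0$, the matrix $\Theta=U^*M^{-1}U$ is real and diagonal, and
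$$K=(M^{-1}-X)-(M^{-1}U)\,Q(I+\Theta Q)^{-1}(M^{-1}U)^*.$$
The matrix $Q(I+\Theta Q)^{-1}$ is real symmetric, as required. ■

## 3. Stable identifiability for Hermitian kernels

### 3.1 Relations between four points

In Sections 3.1 and 3.2, $N\ge2$, the objects $K,L,G,H,\eta$ are those of Lemma 3, and $\varepsilon=\Delta(K,L)\le1$. We write $O(t)$ for a quantity of modulus at most $\eta^{-k}t$, where $k$ is an absolute constant. In particular, $N$ and $3^N$ are $O(1)$. Elements of $\mathcal D_N$ commute with $X$. After conjugating $K$ and $L$ by such matrices, we may therefore assume that the first rows of $G$ and $H$ are nonnegative.

Let $\mathcal Y'=\{2,\dots,N\}$. An *edge* $e=ij$ is an ordered pair of distinct points of $\mathcal Y'$. Put
$$g_{ij}=\frac{G_{ij}}{G_{1i}G_{1j}}=r_{ij}+\mathrm i\,a_{ij},\qquad h_{ij}=\frac{H_{ij}}{G_{1i}G_{1j}},\qquad b_{ij}=\operatorname{Im}h_{ij}.$$
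These numbers are $O(1)$. The array $r$ is real symmetric, and $a,b$ are real and skew-symmetric. We compare $a$ and $b$ through
$$Z(e,f)=a_ea_f-b_eb_f,$$
a symmetric matrix indexed by edges, of rank at most 2.

For a set $S$, let $c_S(G)$ be the sum of the products $\prod_{i\in S}G_{i\pi(i)}$ over the permutations $\pi$ of $S$ with a single cycle. By Lemma 3(b), the cycle expansion of determinants and induction on $|S|$, we have $c_S(G)-c_S(H)=O(\varepsilon)$ for $|S|\le4$. The sets $\{i\}$, $\{1,i\}$, $\{1,i,j\}$ and $\{i,j\}$ give in turn
$$H_{ii}-G_{ii},\quad H_{1i}-G_{1i},\quad\operatorname{Re}h_{ij}-r_{ij},\quad Z(ij,ij)\quad\text{are all }O(\varepsilon).\tag{5}$$
We also have the identities
$$(a_eb_{e'}-a_{e'}b_e)^2=Z(e,e')^2-Z(e,e)Z(e',e'),$$
$$a_{e'}Z(e,f)-a_eZ(e',f)=b_f(a_eb_{e'}-a_{e'}b_e).$$
Thus, if $Z(e,e')=O(\varepsilon)$, then for every edge $f$,
$$a_eb_{e'}-a_{e'}b_e=O(\varepsilon)\quad\text{and}\quad a_{e'}Z(e,f)-a_eZ(e',f)=O(\varepsilon).\tag{6}$$

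Given distinct $i,j,k\in\mathcal Y'$, put
$$z_j=Z(ij,jk),\qquad\mu_j=g_{ij}-g_{kj}=\pm\frac{\det G_{\{i,k\}\times\{1,j\}}}{G_{1i}G_{1j}G_{1k}},$$
and define $z_k,z_i,\mu_k,\mu_i$ by cyclic permutation.

**Lemma 4** *We have $z_i+z_j+z_k=O(\varepsilon)$. If $z_j$ has the smallest modulus of the three, then $z_j$, $\mu_jz_i$ and $\mu_jz_k$ are $O(\varepsilon)$.*

**Proof** After division by $(G_{1i}G_{1j}G_{1k})^2$, the sums $c_S(G)$ for $S=\{1,i,j,k\}$ and $S=\{i,j,k\}$ become
$$2\operatorname{Re}(g_{ij}g_{jk}+g_{jk}g_{ki}+g_{ki}g_{ij})\quad\text{and}\quad2\operatorname{Re}(g_{ij}g_{jk}g_{ki}).$$
Comparing with $H$ and using (5), we get
$$z_i+z_j+z_k=O(\varepsilon),\qquad r_{jk}z_i+r_{ki}z_j+r_{ij}z_k=O(\varepsilon).\tag{7}$$

Let $t=\max(|z_i|,|z_k|)$. The submatrix of $Z$ on the edges $ij,jk,ki$ is singular and its diagonal is $O(\varepsilon)$. Hence $z_iz_jz_k=O(\varepsilon t^2+\varepsilon^3)$. By (7), $t\le2\min(|z_i|,|z_k|)+O(\varepsilon)$. So either $t=O(\varepsilon)$, or $t\ge\varepsilon$ and $|z_iz_k|\ge t^2/4$. In both cases $z_j=O(\varepsilon)$.

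Now (7) gives $z_i=-z_k+O(\varepsilon)$ and $(r_{ij}-r_{jk})z_k=O(\varepsilon)$. From (6) we get $a_{jk}z_i-a_{ij}z_k=O(\varepsilon)$, and so $(a_{ij}+a_{jk})z_k=O(\varepsilon)$. The lemma follows because $\mu_j=(r_{ij}-r_{jk})+\mathrm i(a_{ij}+a_{jk})$. ■

**Lemma 5** *Let $W\subset\mathcal Y'$ be such that $G_{W\cup\{1\}}$ has no cut. Then, with maxima taken over the edges inside $W$,*
$$\max_e|a_e-b_e|\cdot\max_e|a_e+b_e|=O(\varepsilon).$$

**Proof** We have $(a_e-b_e)(a_f+b_f)=Z(e,f)+a_eb_f-a_fb_e$. By (6), it suffices to prove that $Z(e,f)=O(\varepsilon)$ for all edges $e,f$ inside $W$.

A cut of $G$ separating two pairs of $W\cup\{1\}$ would restrict to a cut of $G_{W\cup\{1\}}$. So $|\det G_{A\times B}|\ge\eta$ for all disjoint pairs $A,B\subset W\cup\{1\}$. Hence (5) and Lemma 4 settle the case where $e$ and $f$ share a point.

Now take four distinct points $i,j,k,l\in W$, and a cycle $e_1,e_2,e_3,e_4$ through them. Expand $\operatorname{Re}\prod_p g_{e_p}-\operatorname{Re}\prod_p h_{e_p}$. The terms with imaginary parts on two adjacent edges are $O(\varepsilon)$. So is the quartic term, which equals $Z(e_1,e_2)a_{e_3}a_{e_4}+b_{e_1}b_{e_2}Z(e_3,e_4)$. What remains is
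$$-r_{e_2}r_{e_4}Z(e_1,e_3)-r_{e_1}r_{e_3}Z(e_2,e_4)+O(\varepsilon).$$
In the sum over the three undirected cycles, the coefficient of $Z(ij,kl)$ is $r_{ik}r_{jl}-r_{il}r_{jk}$. Therefore
$$\sum_{\{e,f\}}\det(r_{e\times f})\,Z(e,f)=O(\varepsilon),\tag{8}$$
where the sum runs over the three perfect matchings of the four points.

Let $\{e,f\}$ be the matching with the largest $|Z(e,f)|$, and let $\{e',f'\}$ be another one. The submatrix of $Z$ on $e,f,e',f'$ is singular. It differs by $O(\varepsilon)$ from a matrix whose singular values are $|Z(e,f)|$ and $|Z(e',f')|$, each taken twice. Thus $Z(e',f')=O(\varepsilon)$, and (8) reduces to $\det(r_{e\times f})Z(e,f)=O(\varepsilon)$.

For each edge $e''$ joining a point of $e$ to a point of $f$, (6) gives $a_{e''}Z(e,f)=O(\varepsilon)$. We may therefore replace $r$ by $g$ and obtain $\det(g_{e\times f})Z(e,f)=O(\varepsilon)$. Since $|\det g_{e\times f}|\ge\eta$, this gives $Z(e,f)=O(\varepsilon)$. ■

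### 3.2 Kernels with cuts

To handle cuts we use modular decomposition, a tool that has been applied to principal minors of skew-symmetric sign matrices in [4]. A nonempty set $\alpha\subset\mathcal Y'$ is a *module* if $g_{ij}=g_{kj}$ for all $i,k\in\alpha$ and $j\in\mathcal Y'\setminus\alpha$. This amounts to $\operatorname{rank}G_{\alpha\times\alpha^c}=1$. A module is *strong* if every module that meets it contains it or is contained in it. The strong modules are the nodes of a tree whose root is $\mathcal Y'$ and whose leaves are the singletons.

Let $\nu$ be an internal node with children $\alpha_1,\dots,\alpha_m$. These partition $\nu$, and $g$ is constant on $\alpha_p\times\alpha_q$ for $p\ne q$. Let $W$ be a *transversal* of $\nu$, that is, a set consisting of one point from each child. The decomposition theorem of Gallai [8], in the form given by Ehrenfeucht and Rozenberg (see [7]), states that one of the following holds.

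- The node is *prime*: the only modules of $g_W$ are $W$ and the singletons. Then $G_{W\cup\{1\}}$ has no cut.
- The node is *linear*: $W$ can be ordered so that $g_{ij}$ takes one value, possibly real, for all $i$ preceding $j$.

**Lemma 6** *There is a Hermitian matrix $G'$ with $\Delta(G,G')=0$ and $\|G'-H\|=O(\sqrt\varepsilon)$. If $G$ has no real quotient, then also $\|G'-H\|\le C_K\,\varepsilon$, where $C_K$ depends only on $K$.*

**Proof** *Step 1.* Let $\alpha$ be a strong module, let $i,k\in\alpha$ be distinct, and let $j\in\mathcal Y'\setminus\alpha$. If $|\mu_i|<\eta$, Lemma 3(a) gives a module that contains $j,k$ and not $i$. This is impossible because $\alpha$ is strong. So $|\mu_i|\ge\eta$, and likewise $|\mu_k|\ge\eta$. Whichever of $z_i,z_j,z_k$ is the smallest, Lemma 4 then gives $z_j=O(\varepsilon)$. As $a_{ij}=a_{kj}$, we obtain
$$(b_{ij}-b_{kj})^2=-Z(ij,ij)-Z(jk,jk)-2z_j=O(\varepsilon).$$
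Consequently, at every node, $b$ varies by $O(\sqrt\varepsilon)$ on each block $\alpha_p\times\alpha_q$ with $p\neq q$.

*Step 2.* At each internal node, we fix a transversal $W$ and choose on it a skew-symmetric array $a'$ with $a'_e=\pm a_e$ and $a'_e-b_e=O(\sqrt\varepsilon)$. At a prime node, Lemma 5 allows us to take $a'=a$ or $a'=-a$.

At a linear node, all the $|a_e|$ have a common value $\theta$. Let $\omega=O(\varepsilon)$ be a bound for all the numbers $|Z(e,e)|$ and $|z_i+z_j+z_k|$. If $\theta^2\le\omega$, take $a'=a$. Otherwise no $b_e$ vanishes on $W$, and we take $a'_e=\theta\operatorname{sign}b_e$. In both cases $a'_e-b_e=O(\sqrt\varepsilon)$ by (5).

In the second case, the signs of $b$ define a linear order on $W$. Indeed, every triangle of $W$ satisfies $a_{ij}a_{jk}+a_{jk}a_{ki}+a_{ki}a_{ij}=-\theta^2$. If $b_{ij},b_{jk},b_{ki}$ had the same sign, we would get $z_i+z_j+z_k\le-\theta^2<-\omega$, a contradiction.

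*Step 3.* At each node, extend $a'$ so that it is constant on the blocks $\alpha_p\times\alpha_q$. Every edge lies in exactly one such block. Let $G'$ have the diagonal, first row and first column of $G$, and put $G'_{ij}=G_{1i}G_{1j}(r_{ij}+\mathrm i\,a'_{ij})$ on edges. By (5) and Steps 1 and 2, $\|G'-H\|=O(\sqrt\varepsilon)$.

We can pass from $G$ to $G'$ one node at a time, and all nodes of the tree remain modules throughout. When the node $\nu$ is treated, the current matrix has, for the partition $\mathcal Y\setminus\nu,\alpha_1,\dots,\alpha_m$, the quotient
$$Q_\nu=\begin{pmatrix}0&\mathbf 1^T\\\mathbf 1&g_W\end{pmatrix},$$
where the diagonal of $g_W$ is set to zero. The modification keeps $Q_\nu$, transposes it, or changes the order of a linear node. None of these changes its principal minors. In the last case, this is because a principal minor depends only on its size and on whether it contains the first index. By (2), $\Delta(G,G')=0$.

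*Step 4.* Suppose that $G$ has no real quotient. Each $Q_\nu$ has size at least 3, so the maximum $\theta_\nu$ of $|a_e|$ on a transversal of $\nu$ is positive. Assume that $\varepsilon$ is so small that $|a'_e-b_e|\le\min_\nu\theta_\nu$ for all edges. Then $|a'_e+b_e|\ge\theta_\nu$ whenever $|a_e|=\theta_\nu$.

Every edge lies in some transversal of some node $\nu$. On this transversal, apply Lemma 5 if $\nu$ is prime, and the identity $Z(e,e)=(a'_e-b_e)(a'_e+b_e)$ if $\nu$ is linear. We get $a'_e-b_e=O(\varepsilon)/\theta_\nu$. With (5), this proves the second claim for small $\varepsilon$. Enlarging $C_K$ covers the remaining values. ■

### 3.3 The stability theorem

Let $\delta(K,L)=\min_{D\in\mathcal D_N}\|K^D-L\|$, and define
$$\rho(K,L)=\min_{D,D'\in\mathcal D_N}\Big(\big\|\operatorname{Re}(K^D-L^{D'})\big\|+\big\|K^D-L^{D'}\big\|\,\big\|\overline{K^D}-L^{D'}\big\|\Big).$$
Clearly $\rho(K,L)\ge\delta(K,L)\,\delta(K^T,L)$.

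**Theorem 7 (Stable identifiability)** *There is an absolute constant $\kappa$ such that the following hold for all $N$ and all admissible $N\times N$ kernels $K,L$, where $\gamma=\gamma(K)$.*

*(i) Without any further hypothesis, $\operatorname{dist}(L,[K])^2\le(2/\gamma)^{\kappa N}\Delta(K,L)$.*

*(ii) If $K$ is irreducible and has no cut, then*
$$(\gamma/2)^{\kappa N}\rho(K,L)\le\Delta(K,L)\le N^2\rho(K,L).$$
*In particular, $\delta(K,L)\,\delta(K^T,L)\le(2/\gamma)^{\kappa N}\Delta(K,L)$.*

*(iii) If $K$ is irreducible and has no real quotient, then $\operatorname{dist}(L,[K])\le C_K\,\Delta(K,L)$, where $C_K$ depends only on $K$.*

**Proof** The case $N=1$ is trivial. For irreducible $K$, (i) and (iii) follow from Lemma 6 and Lemma 3(c),(d), since $\eta^{-1}\le(2/\gamma)^{13N}$.

A reducible $K$ is block diagonal, with irreducible blocks $K_B$ such that $\gamma(K_B)\ge\gamma$. If $i,j$ lie in different blocks, then
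$$|L_{ij}|^2=L_{ii}L_{jj}-\det L_{\{i,j\}}\le3\Delta(K,L).$$
Applying the irreducible case to each pair $K_B,L_B$ completes the proof of (i).

For (ii) we need an interpolation inequality. Let $\Phi$ be a $C^2$ map near the convex hull of four matrices $A,B,\overline A,\overline B$. Suppose that its first and second derivatives are bounded on this hull by $c_1$ and $c_2$. Integrate over $[0,1]^2$ the derivative $\partial_s\partial_t$ of
$$\Phi\big((1-s)(1-t)A+s(1-t)B+(1-s)t\,\overline B+st\,\overline A\big).$$
The result is
$$\|\Phi(A)+\Phi(\overline A)-\Phi(B)-\Phi(\overline B)\|\le2c_1\|\operatorname{Re}(A-B)\|+c_2\|A-B\|\,\|\overline A-B\|.\tag{9}$$
Take $\Phi(M)=\det M_S$ on admissible kernels. Then $\Phi(\overline M)=\Phi(M)$, and Hadamard's inequality allows $c_1=N$ and $c_2=N^2$. This gives $\Delta\le N^2\rho$.

For the lower bound, normalize $K$ and $L$ as in Section 3.1. By (5) and Lemma 5 with $W=\mathcal Y'$,
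$$\|\operatorname{Re}(G-H)\|+\|G-H\|\,\|\overline G-H\|=O(\varepsilon).$$
Lemma 3(c), applied to $G'=G$ and to $G'=\overline G$, gives $\|K-L\|\,\|\overline K-L\|=O(\varepsilon)$. Finally, apply (9) to $G,H$ and $\Phi(M)=M^{-1}$, with $c_1=9$ and $c_2=54$. It gives $\|\operatorname{Re}(K-L)\|=O(\varepsilon)$. Hence $\rho(K,L)=O(\varepsilon)$. ■

**Proposition 8 (Sharpness)**

*(a) Suppose that $0\prec K\prec I$ and that $K$ is reducible or has a real quotient. Then there are a Hermitian matrix $T$ and constants $c,c'>0$ such that, for small real $t$, the kernel $K_t=K+tT$ satisfies*
$$\Delta(K,K_t)\le c't^2\quad\text{and}\quad\operatorname{dist}([K_t],[K])\ge c|t|.$$

*(b) Let $N\ge5$ and $0<\gamma\le1/8$. There are admissible $K,L$, with $K$ irreducible, without cuts and $\gamma(K)\ge\gamma$, such that*
$$\operatorname{dist}(L,[K])^2\ge N^{-2}(2\gamma)^{2-N}\Delta(K,L)>0.$$

**Proof** (a) The quantities $|L_{xy}|$ and $|\operatorname{Im}(L_{xy}L_{yw}L_{wx})|$ are Lipschitz functions of an admissible $L$, and they are determined by its principal minors. So it suffices to make the principal minors of $K_t$ even in $t$, while one of these quantities is a positive multiple of $|t|$.

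If $K$ is reducible, take $T=e_xe_y^*+e_ye_x^*$, with $x,y$ in different blocks. Then $K_t$ and $K_{-t}$ are diagonally similar, and $|(K_t)_{xy}|=|t|$.

If $K=M+UQU^*$ with $Q$ real and $m\ge3$, take $T=\mathrm i\,U(e_1e_2^*-e_2e_1^*)U^*$. Changing $t$ into $-t$ transposes the quotient of $K_t$, so the minors are even by (2). If $Q$ has a zero off-diagonal entry, number the parts so that $Q_{12}=0$, and use $|(K_t)_{xy}|$. Otherwise use the imaginary part of the triple product. Here $x,y,w$ are chosen in the supports of the first three columns of $U$.

(b) Put $s=2\gamma$. Let $K$ be $I/2$ plus $s$ times the adjacency matrix of the $N$-cycle, and obtain $L$ by changing the sign of one edge. Then $\Delta(K,L)=4s^N$.

Every block $K_{\alpha\times\alpha^c}$ has $\sigma_1\ge s$. If $|\alpha|,|\alpha^c|\ge2$, two disjoint edges join $\alpha$ to $\alpha^c$. Since there is no 4-cycle, they span a triangular $2\times2$ submatrix, and so $\sigma_2\ge s/2$. Thus $K$ has no cut and $\gamma(K)\ge\gamma$. As $K$ is real, Theorem 7(ii) gives $[K]=\{K^D:D\in\mathcal D_N\}$. Comparing the products of entries around the cycle, we get $2s^N\le Ns^{N-1}\|K^D-L\|$. Hence $\operatorname{dist}(L,[K])\ge2s/N$. ■

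For $0\prec K\prec I$, the best Hölder exponent is therefore always $1$ or $1/2$. It equals $1$ exactly under the hypothesis of Theorem 7(iii).

### 3.4 Learning a kernel from several realizations

Consider $n$ independent realizations of $\mathrm{DPP}(K)$, and let $p_S$ be the proportion of them that contain $S$. Let $K_{\mathrm e}$ be an admissible kernel minimizing $\max_S|\det(K_{\mathrm e})_S-p_S|$. We make no claim about the cost of computing it.

**Corollary 9 (Estimation rates)** *For every admissible $K$,*
$$\mathbb E\operatorname{dist}(K_{\mathrm e},[K])^2\le2\big(2/\gamma(K)\big)^{\kappa N}\sqrt{N/n}.$$
*If $K$ is irreducible and has no real quotient, then $\mathbb E\operatorname{dist}(K_{\mathrm e},[K])\le2C_K\sqrt{N/n}$. If $K$ is as in Proposition 8(a), no estimator has expected error $o(n^{-1/4})$ uniformly on a neighbourhood of $K$.*

**Proof** Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\max_S|p_S-\det K_S|\le\sqrt{N/n}$. So $\mathbb E\,\Delta(K,K_{\mathrm e})\le2\sqrt{N/n}$, and Theorem 7 gives the upper bounds.

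If $0\prec K\prec I$, every configuration has positive probability. The $\chi^2$ divergence of $\mathrm{DPP}(K_t)$ from $\mathrm{DPP}(K)$ is then at most a constant times $t^4$. When $t$ is a small multiple of $n^{-1/4}$, the laws of the two $n$-samples are within $1/2$ in total variation, while the two classes are at distance at least $ct$. Le Cam's two-point bound concludes the proof. ■

## 4. Equivalence classes of determinantal pixel processes

### 4.1 Notations and definitions

Let $\Omega$ be a finite abelian group and $\widehat\Omega$ its dual, both written additively. A periodic pixel grid is the case $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. A *symbol* $f:\widehat\Omega\to\mathbb R$ defines the kernel function
$$C(x)=|\Omega|^{-1}\sum_{\xi}f(\xi)\,\xi(x)$$
and the matrix $K_f=(C(x-y))_{x,y\in\Omega}$. When $0\le f\le1$, the associated DPP is a DPixP. We write $f\sim f'$ if $\Delta(K_f,K_{f'})=0$. A common affine change of $f$ and $f'$ preserves this relation, so Theorem 7(ii) with $\Delta=0$ applies to all real symbols.

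It is conjectured in [11] that, on a grid, $f\sim f'$ only if $f'=f(\tau\pm\cdot)$ for some $\tau\in\widehat\Omega$. This is proved there for irreducible kernels without cuts [11, Proposition 17]. In general, further operations are needed.

**Definition 10 (Moves)** *A kernel function $C$ is geometric with generator $v$ if it vanishes outside the cyclic group $\langle v\rangle$, of order $m$, and $C(kv)=cz^k$ for $1\le k<m$, where $|z|=1$. Its dilations are the functions $kv\mapsto C(ukv)$, extended by zero, where $u$ is prime to $m$.*

*A coset $E=\xi_0+\Lambda$ of a subgroup $\Lambda\subset\widehat\Omega$ is free for $f$ if $f$ is constant on each of the other cosets of $\Lambda$. For any coset $E$, the function $f_E(\lambda)=f(\xi_0+\lambda)$ is a symbol on $\Lambda$, the dual of $\Omega/\Lambda^\perp$.*

*A move leaves $f$ unchanged outside a free coset $E$. It replaces $f_E$ either by $f_E(\tau\pm\cdot)$ with $\tau\in\Lambda$, or, if the kernel function of $f_E$ is geometric, by the symbol of one of its dilations.*

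The coset $E=\widehat\Omega$ is always free. A dilation is geometric with generator $u^{-1}v$, so moves are reversible. We shall use three facts.

**(F1)** If $K_{f'}$ equals $K_f^D$ or $(K_f^T)^D$, then $f'=f(\tau\pm\cdot)$. Indeed, in the first case the function $D\xi$ is an eigenvector of $K_f$ with eigenvalue $f'(\xi)$. So $f'(\xi)=f(\tau+\xi)$ for any $\tau$ in the Fourier support of the diagonal of $D$. The second case follows from $K_f^T=K_{f(-\cdot)}$. Conversely, translating a symbol conjugates its matrix by a diagonal unitary matrix.

**(F2)** On $\langle v\rangle$, conjugation by $\operatorname{diag}(z^k)$ turns the matrix of a geometric kernel into the matrix $T(c)$ with constant diagonal, entries $c$ below it and entries $\bar c$ above it. The principal minors of $T(c)$ depend only on their size. Hence dilations preserve principal minors.

**(F3)** Suppose that a subgroup $\Lambda$ is free for $f$, and put $\Gamma=\Lambda^\perp$. Define $\varphi$ on $\widehat\Gamma=\widehat\Omega/\Lambda$ by $\varphi(0)=0$ and $\varphi(\xi+\Lambda)=f(\xi)$ for $\xi\notin\Lambda$. Fourier inversion gives
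$$K_f=\Big(\bigoplus_{\Omega/\Gamma}K_\varphi\Big)+UK_{f_\Lambda}U^*,$$
where the columns of $U$ are the normalized indicator functions of the cosets of $\Gamma$.

### 4.2 The classification

**Lemma 11** *Let $f\sim f'$, and let $\Gamma\subset\Omega$ be a subgroup with $\operatorname{rank}(K_f)_{\Gamma\times\Gamma^c}=1$. Then $f$ is nonconstant on exactly one coset $E$ of $\Gamma^\perp$, the symbol $f'$ is nonconstant on exactly one coset $E'$, and $f_E\sim f'_{E'}$.*

**Proof** Let $X$ be the multiplication by a function that takes the value $x_p$ on each coset $p\in\Omega/\Gamma$. For a coset $E$ of $\Gamma^\perp$, the span of the characters in $E$ is invariant under $X$ and $K_f$. Dividing by a character of $E$ identifies this span with the functions on $\Omega/\Gamma$. Thus
$$X+K_f\cong\bigoplus_E\big(\operatorname{diag}(x_p)+K_{f_E}\big).$$
Take for $X$ the projection onto $\Gamma$. We see that $\operatorname{rank}(K_f)_{\Gamma\times\Gamma^c}$ is the number of matrices $K_{f_E}$ that are not scalar, that is, the number of nonconstant $f_E$.

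Next, $\det(X+K_f)=\prod_E\det(\operatorname{diag}(x_p)+K_{f_E})$. A constant $f_E$ contributes only factors of the form $x_p+t$. A nonconstant $f_E$ contributes no such factor. Otherwise, comparing the coefficients that give the minors of sizes 1 and 2, row $p$ of $K_{f_E}$ would vanish off the diagonal, and $K_{f_E}$ would be scalar.

By unique factorization, the product over the nonconstant $f_E$ is therefore the same for $f$ and $f'$. Its degree in each variable is its number of factors, and the lemma follows. ■

**Theorem 12 (Equivalence classes of DPixP kernels)** *On any finite abelian group, $f\sim f'$ if and only if $f'$ is obtained from $f$ by finitely many moves.*

**Proof** Moves preserve principal minors by (F1), (F2), (F3) and (2). For the converse, let $f\sim f'$, with kernel functions $C,C'$. The minors of sizes 1 and 2 give $C(0)=C'(0)$ and $|C|=|C'|$. We argue by induction on $|\Omega|$.

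If the support of $C$ generates a proper subgroup, apply the induction hypothesis on this subgroup. Its moves lift to $\widehat\Omega$ by taking preimages of free cosets. We may therefore assume that both matrices are irreducible. If one of them has no cut, we conclude by Theorem 7(ii) and (F1). So suppose that both have cuts.

*Step 1: cuts of minimum size.* We use the classical atom argument from the connectivity theory of vertex-transitive graphs. The function $\ell(S)=\operatorname{rank}(K_f)_{S\times S^c}$ is submodular and invariant under complements and translations. It is positive on proper nonempty sets. Let $\alpha\ni0$ be a cut of minimum size, so that $|\alpha|\le|\Omega|/2$.

Suppose that $|\alpha|\ge3$ and that a translate $\beta\ne\alpha$ of $\alpha$ meets $\alpha$. Submodularity, applied to $\alpha,\beta$ and to $\alpha,\beta^c$, gives $\ell(\alpha\cap\beta)=\ell(\alpha\setminus\beta)=1$. One of these two sets is then a smaller cut, which is impossible. Hence $\alpha+x=\alpha$ for all $x\in\alpha$, and $\Gamma=\alpha$ is a subgroup.

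Suppose that $\alpha=\{0,v\}$. Outside $\alpha$, the rows $0$ and $v$ are proportional and have the same non-zero norm. So
$$C(x+v)=zC(x)\quad\text{for }x\notin\{0,-v\},\qquad|z|=1.\tag{10}$$
If $\langle v\rangle=\Omega$, then $C$ is geometric. Otherwise (10) shows that $\Gamma=\langle v\rangle$ satisfies $\ell(\Gamma)=1$.

*Step 2: the subgroup case.* Suppose that Step 1 produces a proper subgroup $\Gamma$ for one of the two symbols, say $f$. Put $\Lambda=\Gamma^\perp$. By Lemma 11, after translating $f$ and $f'$, the subgroup $\Lambda$ is free for both and $f_\Lambda\sim f'_\Lambda$. Let $\varphi,\varphi'$ be given by (F3). Let $\varphi_s,\varphi'_s$ be the same symbols with the value at $0$ replaced by $s$. Then
$$K_{\varphi_s}=K_\varphi+s\,\mathbf 1\mathbf 1^T/|\Gamma|.$$
Moreover, $(K_f)_\Gamma=K_{\varphi_{s_0}}$ and $(K_{f'})_\Gamma=K_{\varphi'_{s_0}}$, where $s_0$ is the common mean of $f_\Lambda$ and $f'_\Lambda$.

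By (F3), $C$ and $C'$ are constant on each coset of $\Gamma$ other than $\Gamma$. Choose $y\notin\Gamma$ with $C(y)\ne0$. For nonempty $S\subset\Gamma$ and for $K=K_f$ or $K_{f'}$,
$$\det K_{S\cup\{y\}}=C(0)\det K_S-|C(y)|^2\,\mathbf 1^T\operatorname{adj}(K_S)\mathbf 1.$$
So $\mathbf 1^T\operatorname{adj}(K_S)\mathbf 1$ is the same for both matrices. It follows that $\varphi_s\sim\varphi'_s$ for every real $s$. We claim that $\varphi'=\varphi(\pm\cdot)$.

If $|\alpha|=2$, then (10) holds with $z=1$ after the translation, because $C(y+v)=C(y)\ne0$. So $C$ is constant on $\Gamma\setminus\{0\}$, and $\varphi$ is constant away from $0$. Equality of spectra gives $\varphi'=\varphi$.

If $|\alpha|\ge3$, then $K_{\varphi_s}$ has no cut for large $s$. Otherwise one set $\beta\subset\Gamma$ would be a cut for infinitely many $s$, and hence for all $s$. Two matrices of rank one whose sum has rank at most one share their row space or their column space. So $(K_\varphi)_{\beta\times(\Gamma\setminus\beta)}$ would have equal rows or equal columns. Exchanging $\beta$ and $\Gamma\setminus\beta$ if necessary, assume that the rows are equal. The rows of $(K_f)_{\Gamma\times\Gamma^c}$ are equal too. Thus $\beta$ would be a cut of $K_f$ smaller than $\alpha$, a contradiction.

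For large $s$, the matrix $K_{\varphi_s}$ is also irreducible. Theorem 7(ii) and (F1) then give $\varphi'_s=\varphi_s(\tau\pm\cdot)$. The value $s$ is taken only at $0$, so $\tau=0$ and the claim is proved.

After reflecting $f$ if necessary, we have $f=f'$ outside $\Lambda$. By induction on $\Omega/\Gamma$, moves transform $f_\Lambda$ into $f'_\Lambda$. A coset that is free for $f_\Lambda$ is free for $f$, so the same moves transform $f$ into $f'$.

*Step 3: the geometric case.* In the remaining case, both $C$ and $C'$ are geometric, and their generators generate $\Omega$. After a dilation, the generators coincide. By (F2), the two matrices are conjugate to $T(c)$ and $T(c')$ by diagonal unitary matrices. The minors of sizes 2 and 3 give $|c|=|c'|\neq0$ and $\operatorname{Re}c=\operatorname{Re}c'$. Hence $T(c')$ equals $T(c)$ or $T(c)^T$, and we conclude by (F1). ■

**Corollary 13** *On the grid of size $N_1\times N_2$, with $N_1\le N_2$, the conjecture of [11] holds for all admissible kernels if and only if $N_1\le2$ and $N_2\in\{1,2,3,4,6\}$.*

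**Proof** Suppose that $N_1\ge3$. Let $f(\xi_1,0)=p(\xi_1)$, and $f(\xi_1,\xi_2)=q(\xi_2)$ for $\xi_2\ne0$, where all the values of $p$ and $q$ are distinct and lie in $[0,1]$. The symbol $f'(\xi_1,\xi_2)=f(-\xi_1,\xi_2)$ is obtained from $f$ by a move. If $f'=f(\tau\pm\cdot)$, the value at $(0,0)$ forces $\tau=0$. The value at $(1,0)$ then forces the sign $-$, while the value at $(0,1)$ forces the sign $+$. So the conjecture fails.

Suppose that $m=N_2\notin\{1,2,3,4,6\}$. There is then a $u$ prime to $m$ with $2\le u\le m-2$. Take $C$ geometric with generator $v=(0,1)$, with $C(0)=1/2$, with $c$ small and not real, and with $z^m=\bar c/c$. This kernel is admissible. For $1\le k,l<m$,
$$C(kv)\,C(lv)\,\overline{C((k+l)v)}=\begin{cases}|c|^2c&\text{if }k+l<m,\\|c|^2\bar c&\text{if }k+l>m.\end{cases}$$
These products are unchanged by translations of the symbol and are conjugated by its reflection. For $C$, those with $l=1$ and $1\le k\le m-2$ are all equal. For the dilation of $C$ by $u$, they take both values, at $uk\equiv1$ and at $uk\equiv-1 \pmod m$. So the conjecture fails again.

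On the remaining grids, every generator of a geometric kernel on a quotient of $\Omega$ has order in $\{1,2,3,4,6\}$. Dilations are therefore trivial or are reflections. Moreover, $|\Omega|$ is divisible neither by 9 nor by 16, and no element has order 12. So for each subgroup $\Lambda$, one of $\Lambda$ and $\widehat\Omega/\Lambda$ has exponent at most 2. In the first case, a move on a coset of $\Lambda$ is a translation of $f$. In the second case, the map $\xi_0+\lambda\mapsto\xi_0+\tau\pm\lambda$, extended to all $\lambda\in\widehat\Omega$, preserves every coset of $\Lambda$. The move is then a global translation or reflection. We conclude by Theorem 12. ■

**Remark 14** *On the $1\times5$ grid, the kernels*
$$C=\tfrac18(4,-\mathrm i,\mathrm i,-\mathrm i,\mathrm i)\qquad\text{and}\qquad C'=\tfrac18(4,\mathrm i,\mathrm i,-\mathrm i,-\mathrm i)$$
*form a counterexample, with $c=\mathrm i/8$, $z=-1$ and $u=2$. The study of this grid in [11, Appendix B.1] misses this pair because it uses one relation between the arguments of $C(1)$ and $C(2)$ for all cuts. The cuts $\{0,1\}$ and $\{0,2\}$ give different relations.*

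*This pair also shows why $\gamma(K)$ must involve second singular values. Perturb the matrix of $C$ slightly into an admissible matrix $K$ without cuts, and let $L$ be the matrix of $C'$. Then $\Delta(K,L)$ is arbitrarily small. However, $\operatorname{dist}(L,[K])$ and the first singular values of all the blocks $K_{\alpha\times\alpha^c}$ stay bounded away from zero.*

## 5. Conclusion

The distribution of a finite Hermitian DPP determines its class of kernels with Hölder exponent $1/2$. For $0\prec K\prec I$, the exponent improves to $1$ precisely when $K$ is irreducible and has no real quotient. For pixel processes, the equivalence classes are generated by translations, reflections and geometric dilations performed on free cosets. We have not optimized the constant $\kappa$, and its best value remains to be found. It would also be useful to identify classes of image models for which the constant in (1) is polynomial in the number of pixels.
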